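# The Hierarchical Chinese Postman Problem: on each hereditary order type, it is polylogarithmically approximable or almost-polynomially hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Hierarchical Chinese Postman Problem (HCPP), a shortest closed walk has to cover the edges of an $n$-vertex graph, and a partial order on edge classes dictates when an edge may be entered. We prove an approximability dichotomy for all hereditary types of orders. If the type excludes some disjoint union of two-element chains, as interval orders and bounded-width orders do, then HCPP is $O(\log^3 n)$-approximable in polynomial time. Otherwise, it is NP-hard to approximate within $2^{\log^{1-\varepsilon}n}$ for every $\varepsilon>0$.

The border moves if edges may be crossed before they may be served. For this variant, and for metric TSP with precedence constraints, we get $O(\log n)$-approximations whenever the type excludes some disjoint union of chains of any length. On all other types, the factor $2^{\log^{1-\varepsilon}n}$ is impossible unless NP has quasi-polynomial-time algorithms.

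## 1. Introduction

Snow plows have to clear main roads before side streets. Dror, Stern, and Trudeau [15] modeled such priorities as follows.

**Problem 1.1** (Hierarchical Chinese Postman Problem, HCPP).
*Input:* An undirected graph $G=(V,E)$ on $n$ vertices with weights $\omega\colon E\to\mathbb N$, whose edges are partitioned into $k$ *classes*, and a partial order $\prec$ on the classes.
*Find:* A closed walk of minimum weight that covers $E$ and never enters an edge of a class $X$ before it has covered all classes $Y\prec X$.

HCPP is solvable in polynomial time if the order is linear and every class is connected [15]. Afanasev, van Bevern, and Tsidulko [1] gave a $5/3$-approximation for linear orders with arbitrary classes, using a path version of the Rural Postman Problem (see [20] for recent progress on the tour version). They also asked whether the order types that help in scheduling help in HCPP, naming tree orders, interval orders, and bounded-width orders. They proved NP-hardness for all three.

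Exact complexity thus does not tell these order types apart, while the approximation algorithm of [1] needs a linear order. Two questions remain.

(a) On which order types can HCPP be approximated well?

(b) Does the answer change if the order only restricts when edges are *served*, so that they may be crossed (*deadheaded*) at any time?

**Our contributions.** An *order type* is a class of finite partial orders that is closed under isomorphism and is hereditary, that is, closed under taking induced suborders. Let $t\times\ell$ be the order consisting of $t$ mutually incomparable chains with $\ell$ elements each. So $t\times 2$ consists of $t$ independent precedences. Our main result answers (a) for all order types.

**Theorem 1.2.** Let $\mathcal C$ be an order type.

1. If $t\times 2\notin\mathcal C$ for some $t$, then HCPP on $\mathcal C$ is $O(\log k\cdot\log^2 n)$-approximable in polynomial time.
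2. Otherwise, for every $\varepsilon>0$, HCPP on $\mathcal C$ is NP-hard to approximate within $2^{\log^{1-\varepsilon}n}$, even with connected classes.

This separates the three order types considered in [1]. Tree orders are on the hard side, as are series-parallel orders and orders of height two. Interval orders are exactly the orders without $2\times2$ [16], so they are on the approximable side. So are the orders of any fixed width $w$, on which our algorithm also achieves the constant factor $4w+1$. We are not aware of earlier guarantees of this kind for HCPP on interval or bounded-width orders.

In Section 3, we prove the hardness part. In Section 4, we set up a dynamic program that decides in which sequence the classes are unlocked. In Section 5, we analyze it. The main difficulty is that the usable graph grows, so an optimal walk may reach an edge through shortcuts that are still locked when our algorithm serves that edge. We show that all shortcuts together can be replaced by detours of weight $O(\log^2 n)\cdot\omega(E)$.

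Sections 6 and 7 answer (b). We call the variant with deadheading HCPP(d). The same arguments classify the metric Traveling Salesman Problem with precedence constraints (TSP-PC).

**Theorem 1.3.** Let $\mathcal C$ be an order type.

1. If $t\times t\notin\mathcal C$ for some $t$, then HCPP(d) and TSP-PC on $\mathcal C$ are $O(\log n)$-approximable in polynomial time.
2. Otherwise, for every $\varepsilon>0$, neither problem is $2^{\log^{1-\varepsilon}n}$-approximable on $\mathcal C$ in polynomial time, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\operatorname{polylog} n})$.

For comparison, TSP-PC is hard to approximate on general orders [9] and exactly solvable on orders of bounded width [12, 6]. It has constant-factor approximations for a fixed number of chains together with unconstrained points [3]. Theorem 1.3 rests on a structural property of orders without $t\times t$: apart from a set of bounded height, all elements lie below a bounded number of elements (Lemma 6.3).

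## 2. Preliminaries

We let $0\in\mathbb N$ and take logarithms to base two. Input graphs are simple and have no isolated vertices. Classes are nonempty, and we assume $k\ge2$. The weight of a subgraph is the total weight of its edges. The weight of a walk counts every traversal. We write OPT for the optimum of the instance at hand, so $\omega(E)\le\mathrm{OPT}$ in HCPP.

For a class $X$, let $\operatorname{pred}(X)\subseteq E$ be the union of all classes $Y\prec X$. For $e\in X$, let $\operatorname{pred}(e):=\operatorname{pred}(X)$.

The *height* and the *width* of an order are the largest sizes of a chain and of an antichain, respectively. An order is *$(t\times\ell)$-free* if it has no induced suborder $t\times\ell$. For a set $Y$ of elements, let
$$\downarrow\!Y:=\{x\mid x\preceq y\text{ for some }y\in Y\},\qquad \uparrow\!Y:=\{x\mid x\succeq y\text{ for some }y\in Y\}.$$

We use two standard facts.

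**Fact 2.1.** A multigraph with $N$ vertices and at least $2N$ edges has a cycle with at most $2\log N+2$ edges. Here, loops and pairs of parallel edges count as cycles.

Indeed, if the multigraph is simple, then it has a subgraph of minimum degree at least three, whose girth is less than $2\log N$ [13, Section 1.3].

**Fact 2.2.** Let $K$ be a connected weighted graph, $p\in V(K)$, and $M\subseteq E(K)$. In polynomial time, one can find a closed walk in $K$ from $p$ that covers $M$ and has weight at most $4\omega(H)$ for every connected subgraph $H\subseteq K$ containing $p$ and $M$.

To get this walk, contract $M$, connect $p$ and the contracted vertices by a 2-approximate Steiner tree [19], restore $M$, and double all chosen edges.

## 3. Inapproximability of HCPP with independent precedences

Precedences in HCPP can block the only access to a part of the graph. Together with the graph, independent precedences can therefore express arbitrary monotone conditions.

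**Theorem 3.1.** For every $\varepsilon>0$, HCPP is NP-hard to approximate within $2^{\log^{1-\varepsilon}n}$. This holds even if every class is a single edge of weight zero or one and is comparable to at most one other class.

Each such order is an induced suborder of some $t\times2$, so this proves Theorem 1.2(2). We reduce from the following problem.

**Problem 3.2** (Minimum Monotone Satisfying Assignment, MMSA).
*Input:* A formula $\varphi$ of size $N$, built from variables $x_1,\dots,x_\nu$ using $\wedge$ and $\vee$.
*Find:* A smallest set of variables that satisfies $\varphi$ when exactly these variables are set to true.

Dinur and Safra [14] proved that MMSA is NP-hard to approximate within $2^{\log^{1-\varepsilon}N}$ for every $\varepsilon>0$. Its connection to AND/OR precedence constraints is known [17, 14], and doors and keys are a familiar device from hardness proofs for games [21].

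We view $\varphi$ as a circuit with one node per variable and with binary gates. We may assume that its output is a gate.

**Construction 3.3.** Start with a star with center $s$ and leaves $v_1,\dots,v_\nu$. Its edges have weight one. All further edges have weight zero, and every edge is a class of its own.

Take $\nu$ copies of the circuit. In copy $r\in\{1,\dots,\nu\}$, call the variable nodes $x_1^r,\dots,x_\nu^r$ and the output $o_r$. Create a vertex $p(g)$ for each node $g$ of each copy. Add a dummy node $o_0$ with $p(o_0):=s$.

To make an edge $e$ a *door controlled by $g$*, attach a new pendant edge to $p(g)$, called the *key* of $e$, and let this key precede $e$. There are no other precedences. Add the following doors, using a new middle vertex for each path.

- For each node $x_i^r$, add a door $\{v_i,p(x_i^r)\}$ controlled by $o_{r-1}$.
- For each gate $g=h\wedge h'$, add a path of two doors from $s$ to $p(g)$, one controlled by $h$ and one by $h'$.
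- For each gate $g=h\vee h'$, add two paths of two doors from $s$ to $p(g)$. Both doors of one path are controlled by $h$, and both doors of the other by $h'$.

The resulting instance $I_\varphi$ has $O(N^2)$ vertices and the form required by Theorem 3.1.

**Proposition 3.4.**

1. If a set $S$ satisfies $\varphi$, then $I_\varphi$ has a feasible walk of weight at most $4\nu|S|$.
2. From any feasible walk $W$ for $I_\varphi$, one can compute in polynomial time a satisfying set of size at most $\omega(W)/(2\nu)$.

*Proof.* (1) Start at $s$ and traverse the keys there. For $r=1,\dots,\nu$, proceed as follows. For each $x_i\in S$, go to $p(x_i^r)$, traverse its keys, and return to $s$. This costs $2|S|$. Then process, in topological order, the gates of copy $r$ that are true under $S$. For each such gate $g$, some path from $s$ to $p(g)$ is open, so we can traverse the keys at $p(g)$ and return at no cost. The gate $o_r$ is among them, which opens the variable doors of the next copy.

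Afterwards, all variable doors are open. One more visit to every leaf, at total cost $2\nu$, covers the star, these doors, and the keys behind them. We then cover the doors and keys of all gates in topological order at no cost. Since $S\neq\emptyset$, the total weight is $2\nu|S|+2\nu\le4\nu|S|$.

(2) Consider the components that remain after deleting all doors. We claim that $W$ starts in the component of $s$. Otherwise, it starts at a middle vertex or in a component formed by some $p(g)\ne s$ and its keys. The first door on $W$ is incident to that component and must have its key in it. But middle vertices carry no keys, and no door incident to $p(g)$ is controlled by $g$. This proves the claim.

Let $\tau(g)$ be the time at which $W$ first visits $p(g)$. The doors imply the following.

- If $g=h\wedge h'$, then both $\tau(h)$ and $\tau(h')$ are less than $\tau(g)$.
- If $g=h\vee h'$, then at least one of them is less than $\tau(g)$.
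- For all $i$ and $r$, we have $\tau(o_{r-1})<\tau(x_i^r)$.

Let $S_r:=\{x_i\mid\tau(x_i^r)<\tau(o_r)\}$. By induction along the circuit, every node $g$ of copy $r$ with $\tau(g)\le\tau(o_r)$ is true under $S_r$. Hence $S_r$ satisfies $\varphi$. In particular, $S_r\ne\emptyset$, and so $\tau(o_{r-1})<\tau(o_r)$.

For $x_i\in S_r$, the bridge $\{s,v_i\}$ separates $p(x_i^r)$ from both $p(o_{r-1})$ and $p(o_r)$. It is therefore traversed at least twice between the times $\tau(o_{r-1})$ and $\tau(o_r)$. Thus $\omega(W)\ge2\sum_{r=1}^{\nu}|S_r|$, and we return a smallest $S_r$. ∎

*Proof of Theorem 3.1.* By Proposition 3.4, an $\alpha$-approximate solution for $I_\varphi$ gives a $2\alpha$-approximate solution for $\varphi$. For $\alpha=2^{\log^{1-\varepsilon}n}$ with $0<\varepsilon<1$ and $n=O(N^2)$, we have $2\alpha\le2^{\log^{1-\varepsilon/2}N}$ for large $N$. ∎

The proof is unaffected if we add a pendant edge of weight zero at $s$ as a least or a greatest class. This turns the order into a single out-tree or in-tree.

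## 4. Computing HCPP solutions from plans

For linear orders, Dror et al. [15] cut a walk into phases and guess the vertex at which each phase starts. For partial orders, we also have to choose which edges are unlocked in each phase and when each edge is served. A *plan* will record these choices.

In this section and the next, the order is $(t\times2)$-free. Let $\mathcal Q$ be the family of all unions of sets $\operatorname{pred}(X)$, including the empty union. Note that $E\notin\mathcal Q$, since a maximal class precedes nothing. The next lemma is a counterpart of the bound on the number of maximal independent sets in graphs without large induced matchings [5].

**Lemma 4.1.** Every $Q\in\mathcal Q$ is a union of fewer than $t$ sets $\operatorname{pred}(X)$. In particular, $|\mathcal Q|\le(k+1)^{t-1}$.

*Proof.* Write $Q=\operatorname{pred}(X_1)\cup\dots\cup\operatorname{pred}(X_r)$ with $r$ minimum. For each $i$, there is a class $Y_i\prec X_i$ such that $Y_i\not\prec X_j$ for all $j\ne i$. For $i\neq j$, each of the relations $X_i\preceq X_j$, $Y_i\preceq Y_j$, and $X_i\preceq Y_j$ would imply $Y_i\prec X_j$. Hence the chains $Y_i\prec X_i$ are disjoint and induce $r\times2$, which gives $r<t$. ∎

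Fix a start vertex $s$. The algorithm will try all choices. For $Q\in\mathcal Q$, let $K(Q)$ be the connected component of $s$ in the graph
$$\bigl(V,\{e\in E\mid\operatorname{pred}(e)\subseteq Q\}\bigr).$$
A walk from $s$ that has covered $Q$ may use every edge of $K(Q)$. If $Q\subseteq Q'$, then $K(Q)\subseteq K(Q')$.

**Definition 4.2.** A *state* is a pair $\sigma=(Q_\sigma,p_\sigma)$, where $Q_\sigma\in\mathcal Q$ and $p_\sigma$ is a vertex of $K_\sigma:=K(Q_\sigma)$. We add an initial state $\bot$, for which $K_\bot$ has no edges, and a final state $\top:=(E,s)$. We write $\sigma<\sigma'$ if $Q_\sigma\subsetneq Q_{\sigma'}$, and we let $\bot$ be less than all other states.

For $\bot\ne\sigma<\sigma'$ with $Q_{\sigma'}\subseteq E(K_\sigma)$ and $p_{\sigma'}\in V(K_\sigma)$, let $\operatorname{step}(\sigma,\sigma')$ be the distance from $p_\sigma$ to $p_{\sigma'}$ in $K_\sigma$. Let $\operatorname{step}(\bot,(\emptyset,s)):=0$. All other steps have value $\infty$.

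For $\sigma<\mu<\sigma'$, let
$$M(\sigma,\mu,\sigma'):=(Q_{\sigma'}\setminus Q_\mu)\cap\bigl(E(K_\mu)\setminus E(K_\sigma)\bigr).$$
Let $\operatorname{tour}(\sigma,\mu,\sigma')$ be the weight of the closed walk that Fact 2.2 yields for the graph $K_\mu$, the vertex $p_\mu$, and this edge set.

Thus $M(\sigma,\mu,\sigma')$ consists of the edges that become accessible between $\sigma$ and $\mu$ and fall due between $\mu$ and $\sigma'$. Grouping time windows by a recursive bisection of time is standard in inventory routing (see, for example, [7]). Here, the time axis itself has to be chosen, and the graph changes along it.

**Definition 4.3.** A *plan* consists of a sequence $\bot=\sigma_0<\sigma_1<\dots<\sigma_{T+1}=\top$ with finite steps between consecutive states, and a binary search tree on $\{1,\dots,T\}$. Let $[a_i,b_i]$ be the range of indices in the subtree rooted at $i$. The *cost* of the plan is
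$$\sum_{i=1}^{T}\Bigl(\operatorname{tour}(\sigma_{a_i-1},\sigma_i,\sigma_{b_i+1})+\operatorname{step}(\sigma_i,\sigma_{i+1})\Bigr).$$
We write $Q_i,p_i,K_i$ for $Q_{\sigma_i},p_{\sigma_i},K_{\sigma_i}$, and we put $M_i:=M(\sigma_{a_i-1},\sigma_i,\sigma_{b_i+1})$.

**Lemma 4.4.** Every plan yields a feasible HCPP solution whose weight is the cost of the plan.

*Proof.* For $i=1,\dots,T$, phase $i$ of the walk follows the closed walk that covers $M_i$ and then a shortest path in $K_i$ from $p_i$ to $p_{i+1}$. The whole walk is closed, since $p_1=p_{T+1}=s$.

Consider any edge $e$. As $Q_1=\emptyset$ and $Q_{T+1}=E$, there is an index $d$ with $e\in Q_{d+1}\setminus Q_d$. Since $Q_{d+1}\subseteq E(K_d)$, the least index $r$ with $e\in E(K_r)$ satisfies $1\le r\le d$. Descend from the root of the search tree towards the interval $[r,d]$ until reaching a node $i\in[r,d]$. Then
$$a_i\le r\le i\le d\le b_i.$$
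Hence $e\in Q_{b_i+1}\setminus Q_i$ and $e\in E(K_i)\setminus E(K_{a_i-1})$. So $e\in M_i$, and $e$ is traversed by the end of phase $d$.

Thus the walk covers $E$, and it covers each $Q_j$ before phase $j$ begins. Phase $j$ uses only edges $e$ with $\operatorname{pred}(e)\subseteq Q_j$, so the walk is feasible. ∎

**Lemma 4.5.** A cheapest plan can be found in time $k^{O(t)}$ times a polynomial in the input size.

*Proof.* For states $\sigma<\sigma'$, define
$$f(\sigma,\sigma'):=\min\Bigl\{\operatorname{step}(\sigma,\sigma'),\ \min_{\sigma<\mu<\sigma'}\bigl(f(\sigma,\mu)+\operatorname{tour}(\sigma,\mu,\sigma')+f(\mu,\sigma')\bigr)\Bigr\}.$$
The first option corresponds to an empty subtree and the second to a subtree with root $\mu$. So $f(\bot,\top)$ is the least cost of a plan. By Lemma 4.1, we can enumerate all states, and there are at most $n(k+1)^{t-1}+2$ of them. We evaluate the recurrence by dynamic programming. ∎

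We next extract a sequence of states from an optimal solution.

**Lemma 4.6.** Let $W$ be a feasible walk starting at $s$. Then $W$ can be cut into consecutive subwalks $W_1,\dots,W_T$ with $T\le k$, and there are states $\bot=\sigma_0<\dots<\sigma_{T+1}=\top$ with $\sigma_1=(\emptyset,s)$, such that for all $i\in\{1,\dots,T\}$:

1. $W_i$ leads from $p_i$ to $p_{i+1}$;
2. $Q_{i+1}\subseteq E(W_1)\cup\dots\cup E(W_i)\subseteq E(K_i)$;
3. $\operatorname{step}(\sigma_i,\sigma_{i+1})\le\omega(W_i)$.

*Proof.* Label the $j$-th traversal on $W$ with the union of the sets $\operatorname{pred}(e)$ over the first $j$ traversed edges $e$. The labels lie in $\mathcal Q$, start with $\emptyset$, and only grow. Cut $W$ into maximal subwalks $W_i$ with a constant label $Q_i$, and let $p_i$ be the first vertex of $W_i$. Every change of the label adds a class, and no label equals $E$. Hence $T\le k$.

Each edge $e$ of $W_1,\dots,W_i$ satisfies $\operatorname{pred}(e)\subseteq Q_i$, and these edges form a walk from $s$. So they lie in $K_i$. For $i<T$, the set $Q_{i+1}$ is the label of the first traversal of $W_{i+1}$. By feasibility, it is covered before that traversal. The set $Q_{T+1}=E$ is covered by $W$. This proves (1) and (2), which imply (3). ∎

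## 5. A polylogarithmic approximation algorithm for HCPP

Our algorithm computes a cheapest plan over all start vertices $s$ and returns the walk of Lemma 4.4. By Lemma 4.6, a plan exists whenever the instance is feasible. The following theorem proves Theorem 1.2(1).

**Theorem 5.1.** On $(t\times2)$-free orders, the algorithm runs in time $k^{O(t)}$ times a polynomial in the input size and has approximation factor $O(\log k\cdot\log^2n)$, with a constant independent of $t$. If the order has width $w$, then the factor is also at most $4w+1$.

The algorithm covers $M_i$ inside $K_i$, whereas an optimal walk may cover it later, in a larger graph. We first bound what this delay can save.

Call an enumeration $e_1,\dots,e_m$ of $E$ a *growth sequence* if, for each $j\geq0$, the graph $G_j$ formed by $s$ and $e_1,\dots,e_j$ is connected. If both endpoints of $e_j$ belong to $G_{j-1}$, let the *detour* $\delta(e_j)$ be their distance in $G_{j-1}$. Otherwise, call $e_j$ a *tree edge* and put $\delta(e_j):=0$. For $F\subseteq E$, let $\delta(F):=\sum_{e\in F}\delta(e)$.

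**Lemma 5.2.** Let $i\le j$, and let $H\subseteq G_j$ be connected and contain a vertex of $G_i$. Then there is a connected graph $H'\subseteq G_i$ containing $H\cap G_i$ with
$$\omega(H')\le\omega(H)+\delta\bigl(E(G_j)\setminus E(G_i)\bigr).$$

*Proof.* Process $h=j,j-1,\dots,i+1$, maintaining a connected subgraph of $G_h$ that contains $H\cap G_i$. If the current graph does not contain $e_h$, then it already lies in $G_{h-1}$. If it contains $e_h$ and $e_h$ is a tree edge, then the new endpoint of $e_h$ is a leaf of $G_h$, and we delete this leaf. Otherwise, we replace $e_h$ by a shortest path between its endpoints in $G_{h-1}$. The weight grows by at most $\delta(e_h)$. ∎

The next proof adapts the girth argument used for greedy spanners [2] and for the greedy online Steiner forest algorithm [4].

**Lemma 5.3.** Every growth sequence satisfies $\delta(E)=O(\log^2n)\cdot\omega(E)$.

*Proof.* Let $\Lambda:=\omega(E)$, which we may assume to be positive, and let $\lambda:=2\log n+2$. The tree edges form a spanning tree $F$ of $G$, and the tree edges in $G_j$ form a spanning tree of $G_j$. Consequently,

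($*$) the path in $F$ between any two vertices of $G_j$ lies in $G_j$.

The edges with $\delta(e)\le8\lambda\omega(e)$ contribute at most $8\lambda\Lambda$ to $\delta(E)$. Those with $\delta(e)<\Lambda/n^2$ contribute at most $\Lambda$. Every detour is at most $\Lambda$. So the remaining edges fall into $O(\log n)$ groups, each defined by $\Delta\le\delta(e)<2\Delta$ for some $\Delta\in\{\Lambda,\Lambda/2,\Lambda/4,\dots\}$. It suffices to show that each group contributes $O(\lambda\Lambda)$.

Fix a group $B$ and put $\rho:=\Delta/(4\lambda)$. No edge of $B$ is a tree edge, and each $e\in B$ satisfies
$$\omega(e)<\delta(e)/(8\lambda)<\rho.$$
Walk around $F$, traversing each of its edges twice. Let $z(v)\in[0,2\Lambda]$ be the weight traveled before the first visit to $v$. Cluster the vertices according to $\lfloor z(v)/\rho\rfloor$. Two vertices of the same cluster have distance at most $\rho$ in $F$. The number $N$ of nonempty clusters satisfies
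$$N\le n\qquad\text{and}\qquad N\le1+2\Lambda/\rho\le9\lambda\Lambda/\Delta.$$

View $B$ as a multigraph on the clusters. Suppose that it has a cycle with at most $\lambda$ edges, and let $e_j$ be the edge of this cycle with the largest index. The other edges of the cycle lie in $G_{j-1}$. So do both endpoints of $e_j$, since $e_j$ is not a tree edge. Within each cluster on the cycle, join the endpoints of the consecutive cycle edges by their path in $F$. By ($*$), these paths lie in $G_{j-1}$. Together with the other cycle edges, they form a walk in $G_{j-1}$ between the endpoints of $e_j$. Its weight is at most $2\lambda\rho=\Delta/2$, which contradicts $\delta(e_j)\ge\Delta$.

Fact 2.1 now gives $|B|<2N$. Hence $\delta(B)\le 2N\cdot2\Delta\le36\lambda\Lambda$. ∎

*Proof of Theorem 5.1.* The running time follows from Lemma 4.5. Apply Lemma 4.6 to an optimal walk. Together with any search tree, the resulting states form a plan whose steps cost at most OPT in total. It remains to choose a search tree for which the tours are cheap.

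*The general bound.* Take a balanced search tree, which has at most $\log k+1$ levels. The graphs $K_1\subseteq\dots\subseteq K_T=G$ are connected and contain $s$. So there is a growth sequence in which every $K_i$ occurs as some $G_j$.

Consider a node $i$ with range $[a,b]$, and let $H$ be the graph formed by the edges of $W_a,\dots,W_b$. It is connected, lies in $K_b$, and contains $p_i$. By Lemma 4.6(2),
$$M_i\subseteq Q_{b+1}\setminus E(K_{a-1})\subseteq E(H).$$
Also $M_i\subseteq E(K_i)$. By Lemma 5.2 and Fact 2.2, the tour of node $i$ costs at most
$$4\Bigl(\sum_{j=a}^{b}\omega(W_j)+\delta\bigl(E(K_b)\setminus E(K_i)\bigr)\Bigr).$$

Nodes on the same level have disjoint ranges, and thus also disjoint sets $E(K_b)\setminus E(K_i)$. So the tours of one level cost at most $4(\mathrm{OPT}+\delta(E))$. By Lemma 5.3 and $\omega(E)\le\mathrm{OPT}$, the plan costs at most
$$\mathrm{OPT}+4(\log k+1)\bigl(\mathrm{OPT}+\delta(E)\bigr)=O(\log k\cdot\log^2n)\cdot\mathrm{OPT}.$$

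*The bound for width $w$.* Take the search tree in which node $i$ has range $[1,i]$. Then $M_i=Q_{i+1}\setminus Q_i$, so the sets $M_i$ are pairwise disjoint, nonempty unions of classes. Let $r_i\le i$ be the least index such that $W_{r_i}$ contains an edge of $M_i$, and let $X_i\subseteq M_i$ be the class of such an edge. The walk $W_{r_i},\dots,W_i$ lies in $K_i$ and contains $p_i$ and $M_i$. Hence the tour of node $i$ costs at most $4\sum_{j=r_i}^i\omega(W_j)$.

Fix $j$ and consider all $i$ with $r_i\le j\le i$. Their classes $X_i$ are distinct. Each satisfies $\operatorname{pred}(X_i)\subseteq Q_{r_i}\subseteq Q_j$ and is disjoint from $Q_i\supseteq Q_j$. So these classes form an antichain, and $W_j$ is charged by at most $w$ tours. The plan therefore costs at most $(4w+1)\cdot\mathrm{OPT}$. ∎

## 6. A logarithmic approximation algorithm for HCPP(d) and TSP-PC

HCPP(d) has the same input and objective as HCPP. A solution is a closed walk in which one traversal of each edge is designated as its *service*, and only the services have to respect $\prec$. Doors no longer block anything, so Construction 3.3 fails. We solve HCPP(d) through its vertex counterpart.

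**Problem 6.1** (TSP-PC).
*Input:* A set $P$ of $n$ points with symmetric distances in $\mathbb N$ that obey the triangle inequality, and a partial order $\prec$ on $P$.
*Find:* A linear extension $(x_1,\dots,x_n)$ of $\prec$ that minimizes the length of the tour $x_1,\dots,x_n,x_1$.

The following theorem proves Theorem 1.3(1).

**Theorem 6.2.** Let $t\ge2$. On $(t\times t)$-free orders, TSP-PC and HCPP(d) are $O(t\log n)$-approximable in time $n^{O(t^2\log t)}$ times a polynomial in the input size.

Lemma 4.1 does not extend to these orders, since even orders of height two can have exponentially many unions of predecessor sets. The next lemma shows that short descriptions still exist if we tolerate an error of bounded height. It is a two-step domination statement in the spirit of Chvátal and Lovász [11]. The use of a fractionally dominating distribution follows Bousquet, Lochet, and Thomassé [8].

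**Lemma 6.3.** Let $t\geq2$ and $q:=\lceil2t^2\ln t\rceil$. Every $(t\times t)$-free order $D$ has a subset $Y$ with $|Y|\le q$ such that $D\setminus\downarrow\!Y$ has height at most $2t-2$.

*Proof.* Let $Z$ be the set of least elements of chains with $2t-1$ elements. It suffices to find $Y$ with $Z\subseteq\downarrow\!Y$, and we may assume $Z\ne\emptyset$. For each $x\in Z$, fix such a chain starting at $x$. Let $c(x)$ be its middle element and $u(x)$ its greatest element. Define two relations on $Z$:
$$x\to_1y\iff x\preceq c(y),\qquad\qquad x\to_2y\iff c(x)\preceq u(y).$$

Let $x_1,\dots,x_t\in Z$ be arbitrary and not necessarily distinct. The lower halves of their chains, from $x_i$ to $c(x_i)$, have $t$ elements each and do not induce $t\times t$. So, for some $i\ne j$, an element of the $i$-th half is less than or equal to an element of the $j$-th half. This gives $x_i\to_1x_j$. The upper halves give the same conclusion for $\to_2$.

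Let $\to$ be either relation, and draw $x_1,\dots,x_t$ independently from any distribution on $Z$. By the union bound and symmetry, $\Pr[x_1\to x_2]\ge1/t^2$. Averaging over $x_2$ shows:

($**$) For all nonnegative weights on $Z$, there is a $y\in Z$ such that $\{x\mid x\to y\}$ carries at least a $1/t^2$ fraction of the total weight.

By ($**$) for $\to_1$ and the minimax theorem, there is a probability distribution $\pi$ on $Z$ with
$$\pi(\{y\mid x\to_1y\})\ge1/t^2\qquad\text{for every }x\in Z.$$

Now apply ($**$) for $\to_2$ in $q$ rounds, starting with the weights $\pi$. In round $i$, choose the element $z_i$ that it provides, and set the weight of every $y$ with $y\to_2z_i$ to zero. The weight left at the end is at most
$$(1-1/t^2)^q<e^{-q/t^2}\le1/t^2.$$
Hence, for every $x\in Z$, there are $y$ and $i$ with $x\to_1y\to_2z_i$. This means $x\preceq c(y)\preceq u(z_i)$. So we can take $Y:=\{u(z_1),\dots,u(z_q)\}$. ∎

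*Proof of Theorem 6.2.* We start with TSP-PC.

*The algorithm.* A *window* is a set $I\cap J$, where $I$ is $P$ or a set $\downarrow\!Y$, and $J$ is $P$ or a set $\uparrow\!Y'$, with $|Y|,|Y'|\le q$. A *split* of a window $S=I\cap J$ with $|S|\ge2$ is a pair of sets $Y,Y'\subseteq S$ of size at most $q$ such that
$$S^-:=S\cap\downarrow\!Y\qquad\text{and}\qquad S^+:=S\cap\uparrow\!Y'$$
are disjoint and have at most $\lceil|S|/2\rceil$ elements each. Since $\downarrow\!Y\subseteq I$ and $\uparrow\!Y'\subseteq J$, we have $S^-=\downarrow\!Y\cap J$ and $S^+=I\cap\uparrow\!Y'$. So both sets are smaller windows. Let $S^0:=S\setminus(S^-\cup S^+)$.

We process the windows by increasing size and store a linear extension of each. Windows with at most one element are trivial. For each split of a larger window $S$, we form a candidate by concatenating the following parts.

1. The sequence stored for $S^-$.
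2. The antichains obtained by repeatedly removing all minimal elements from $S^0$. Each antichain is listed in the order of a shortcut walk around its minimum spanning tree.
3. The sequence stored for $S^+$.

The candidate is a linear extension of $S$, because $S^-$ is downward closed and $S^+$ is upward closed in $S$. We store a candidate that is shortest as a path and denote its length by $f(S)$. The output is the sequence stored for $P$. There are $n^{O(q)}$ windows and splits.

*The approximation factor.* Fix an optimal solution. Let $L(S)$ be the length of the path that visits a set $S$ in the order of this solution. We show by induction that every nonempty window satisfies
$$f(S)\le12t\,\lceil\log|S|\rceil\,L(S).$$

This is clear for $|S|=1$. For $|S|\geq2$, let $D$ consist of the first $\lceil|S|/2\rceil$ elements of $S$ in the optimal solution. Apply Lemma 6.3 to $D$ to get $Y$. Apply it to the reversed order on $S\setminus D$ to get $Y'$. Since $D$ is downward closed in $S$, we have $S^-\subseteq D$ and $S^+\subseteq S\setminus D$. Hence $(Y,Y')$ is a split, $S^0$ has height at most $4t-4$, and
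$$L(S^-)+L(S^+)\le L(S).$$

In the resulting candidate, the path through each of the at most $4t-4$ antichains has length at most $2L(S)$. There are at most $4t-3$ moves between consecutive parts, each of length at most $L(S)$. Therefore
$$f(S)\le f(S^-)+f(S^+)+12t\,L(S).$$
As $f(\emptyset)=0$ and $\lceil\log\lceil|S|/2\rceil\rceil=\lceil\log|S|\rceil-1$, the claim follows. Closing the path for $P$ into a tour adds at most $L(P)\le\mathrm{OPT}$.

*HCPP(d).* Create one point per edge, located at one of its endpoints. Use shortest-path distances in $G$, and order the points as their classes are ordered. For $t\ge2$, any two elements of $t\times t$ are comparable or differ in their relation to a third element. So an induced $t\times t$ cannot contain two points of the same class, and the order on the points is $(t\times t)$-free.

The service order of an optimal walk gives a tour of length at most OPT on these at most $n^2$ points. Conversely, any tour gives an HCPP(d) solution: on reaching a point, traverse its edge forth and back. This adds $2\omega(E)\le2\,\mathrm{OPT}$. ∎

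## 7. Inapproximability of HCPP(d) and TSP-PC on disjoint chains

Every disjoint union of chains is an induced suborder of some $t\times t$. So the following theorem proves Theorem 1.3(2).

**Theorem 7.1.** Let $\varepsilon>0$. On disjoint unions of chains, neither TSP-PC nor HCPP(d) is $2^{\log^{1-\varepsilon}n}$-approximable in polynomial time, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\operatorname{polylog}n})$.

We use the known link between precedence constraints and common supersequences (compare [9]). For shortest common supersequences, Jiang and Li [18] ruled out the factor $\log^{c}n$ for some $c>0$ by taking products of instances. That bound does not separate chains from the orders in Theorem 6.2. We modify their approach by multiplying each string only with itself, which keeps the number of strings small.

Letters have positive integer weights. The weight $\omega(y)$ of a string $y$ is the total weight of its letters. We say that $y$ *contains* $x$ if $x$ is a subsequence of $y$. For a set $\mathcal X$ of strings, $\operatorname{scs}(\mathcal X)$ is the least weight of a string that contains all of them.

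**Observation 7.2.** From $\mathcal X$, one can construct in polynomial time instances of TSP-PC and HCPP(d) whose orders are disjoint unions of chains and whose optimum is $2\operatorname{scs}(\mathcal X)$.

*Proof.* Take a star with center $s$ and one leaf $a$ for each letter $a$ occurring in $\mathcal X$, at distance $\omega(a)$ from $s$. Turn each string $a_1\dots a_r$ into a chain of points located at $s,a_1,s,\dots,a_r,s$. Visiting the leaves along a common supersequence $y$ gives a tour of length at most $2\omega(y)$.

Conversely, consider the maximal runs of consecutive points of a tour that lie at the same leaf. A run at leaf $a$ costs $2\omega(a)$ and has at most one point of each chain. So the runs spell a common supersequence.

For HCPP(d), replace each point by a pendant edge of weight zero that forms its own class. The star edges form one more class, incomparable to all others. Every tour crosses them anyway, so the optimum does not change. ∎

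There is a constant $\gamma\in(0,1)$ for which the following problem is NP-hard [10]. Given a graph $H$ with $N$ vertices, all of degree one, two, or three, and a number $\kappa\le N$, distinguish the two cases below.

- *Yes:* $H$ has a vertex cover of size at most $\kappa$.
- *No:* every vertex cover of $H$ has size at least $\kappa+\gamma N$.

**Construction 7.3.** Let $\ell,d\geq1$ be integers. The alphabet $\Sigma$ consists of the vertices of $H$, each of weight one, and a letter $\#$ of weight $6N$. An *item* is a string $uv\#$, where $(u,v)$ is one of the at most $3N$ ordered pairs of adjacent vertices. Let $X$ be the set of all concatenations of $\ell$ items, and put
$$A:=\ell(7N+\kappa),\qquad B:=A+\ell\gamma N/2.$$

For strings $y$ and $x=x_1\dots x_r$, obtain $y\otimes x$ by replacing each letter $a$ of $y$ with the *block* $(a,x_1)\dots(a,x_r)$. A letter $(a,b)$ has weight $\omega(a)\omega(b)$. Let $x^{\otimes0}$ be a single letter of weight one, and let $x^{\otimes j}:=x^{\otimes(j-1)}\otimes x$, which is a string over $\Sigma^j$. Finally, let
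$$\mathcal X:=\{x^{\otimes d}\mid x\in X\}.$$

**Lemma 7.4.** In the yes case, some string of weight at most $A$ contains all strings of $X$. In the no case, every string of weight less than $B$ contains at most an $e^{-\gamma^2\ell/128}$ fraction of them.

*Proof.* Let $C$ be a vertex cover of size at most $\kappa$. List $C$, then $V(H)\setminus C$, then $C$ again, and then $\#$. This string contains every item and has weight at most $7N+\kappa$. Repeating it $\ell$ times proves the first claim.

In the no case, let $y$ have weight less than $B$. Extend $y$ to an infinite string in which every letter occurs infinitely often. Choose $\ell$ items independently and uniformly, and match their letters greedily from left to right.

Before an item is matched, we are at the start of the string or directly behind a $\#$. Let $z$ be the possibly empty stretch from there up to, but excluding, the next $\#$. The item $uv\#$ consumes weight at least $|z|+6N$. It consumes at least $|z|+12N$ if $z$ does not contain $uv$. In either case, it consumes at least
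$$\xi:=\min\{|z|,2N\}+6N+6N\cdot[\,z\text{ does not contain }uv\,]\ \in\ [6N,14N].$$

Suppose that $z$ misses exactly $h$ of the ordered pairs. Appending them gives a string of length $|z|+2h$ that contains both $uv$ and $vu$ for every edge $\{u,v\}$. All vertices occur in this string, and those occurring at least twice form a vertex cover. Thus $|z|+2h\ge N+\kappa+\gamma N$. Also $2N\ge N+\kappa+\gamma N$, since $V(H)$ is a vertex cover. So, conditioned on all earlier items,
$$\mathbb E[\xi]\ge\min\{|z|,2N\}+6N+2h\ge7N+\kappa+\gamma N.$$

If $y$ contains the random string, then the $\ell$ values of $\xi$ sum to less than $B$. This is at least $\ell\gamma N/2$ below the sum of their conditional expectations. By the Azuma–Hoeffding inequality, the probability of this event is at most
$$\exp\Bigl(-\frac{2(\ell\gamma N/2)^2}{\ell(8N)^2}\Bigr)=e^{-\gamma^2\ell/128}.\qquad∎$$

**Lemma 7.5.** In the yes case, $\operatorname{scs}(\mathcal X)\le A^d$. In the no case, $\operatorname{scs}(\mathcal X)\ge B^d$, provided that $dB^d<e^{\gamma^2\ell/128}$.

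*Proof.* If $y$ contains $x$, then $y^{\otimes d}$ contains $x^{\otimes d}$ and has weight $\omega(y)^d$. With Lemma 7.4, this settles the yes case.

In the no case, suppose that a string $y_d$ over $\Sigma^d$ of weight less than $B^d$ contains all of $\mathcal X$. For $j=d,\dots,1$, we compress $y_j$ into a string $y_{j-1}$ over $\Sigma^{j-1}$ as follows.

For each $a\in\Sigma^{j-1}$, scan the letters of the form $(a,b)$ in $y_j$ from left to right and add up the weights $\omega(b)$. Whenever the sum becomes at least $B$, *mark* the current letter and reset the sum to zero. Obtain $y_{j-1}$ from $y_j$ by deleting all unmarked letters and replacing each marked letter $(a,b)$ by $a$. Each such mark accounts for its own letters of $y_j$, of total weight at least $\omega(a)B$. So $\omega(y_{j-1})\le\omega(y_j)/B$. It follows that $\omega(y_0)<1$, that is, $y_0$ is empty.

In each scan, consider the maximal nonempty runs of unmarked letters. The last components $b$ along such a run form a string over $\Sigma$ of weight less than $B$, which we call a *piece*. Every $y_j$ has fewer than $B^d$ letters, so there are at most $dB^d$ pieces in total. By Lemma 7.4 and the union bound, some $x\in X$ is contained in no piece.

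We claim that $y_j$ contains $x^{\otimes j}$ for every $j$. This holds for $j=d$. Suppose that it holds for some $j\ge1$, and fix an embedding of $x^{\otimes j}$ into $y_j$. The blocks of $x^{\otimes j}$ span disjoint intervals of $y_j$, in their given order. The interval of a block $(a,x_1)\dots(a,x_r)$ includes a marked letter with first component $a$, since otherwise a piece would contain $x$. These marked letters embed $x^{\otimes(j-1)}$ into $y_{j-1}$, which proves the claim.

For $j=0$, the claim contradicts the emptiness of $y_0$. ∎

*Proof of Theorem 7.1.* We may assume that $\varepsilon<1$ and that $N$ is large. Put
$$\beta:=3/\varepsilon,\qquad d:=\lceil\log^\beta N\rceil,\qquad\ell:=\lceil d\log^2N\rceil.$$
Since $B\le9\ell N$, we have $\ln(dB^d)=O(d\log N)=o(\ell)$, so Lemma 7.5 applies.

The set $\mathcal X$ has at most $(3N)^\ell$ strings, each of length $(3\ell)^d$. So the instances from Observation 7.2 can be constructed in quasi-polynomial time and have $n\le2^{O(\log^{\beta+3}N)}$ points or vertices. The gap between the two cases is
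$$(B/A)^d\ge(1+\gamma/16)^d=2^{\Omega(\log^\beta N)}.$$
Since $(\beta+3)(1-\varepsilon)=\beta-3\varepsilon<\beta$, this gap exceeds $2^{\log^{1-\varepsilon}n}$. An approximation algorithm with that factor would thus solve an NP-hard problem in quasi-polynomial time. ∎

## 8. Conclusion

Under the stated complexity assumptions, each of the three problems has a single obstruction to polylogarithmic approximation on hereditary order types. For HCPP, it is an unbounded number of independent precedences. For HCPP(d) and TSP-PC, it is an unbounded number of independent chains of unbounded length. Three questions suggest themselves.

First, we have not determined the best factors on the approximable side. In particular, can the factor $\log^2n$ that we lose to the growth of the graph be avoided?

Second, the exponents of our running times depend on $t$. Are polylogarithmic factors achievable in fixed-parameter time with respect to $t$?

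Third, what is the dichotomy for directed and mixed graphs? Both the tree doubling in Fact 2.2 and the girth argument in Lemma 5.3 need undirected edges.

## References

[1] V. A. Afanasev, R. van Bevern, O. Yu. Tsidulko. The Hierarchical Chinese Postman Problem: the slightest disorder makes it hard, yet disconnectedness is manageable. *Oper. Res. Lett.* 49 (2021). arXiv:2011.04022.

[2] I. Althöfer, G. Das, D. Dobkin, D. Joseph, J. Soares. On sparse spanners of weighted graphs. *Discrete Comput. Geom.* 9 (1993).

[3] S. Armbruster, M. Mnich, M. Nägele. A $(3/2+1/\mathrm e)$-approximation algorithm for Ordered TSP. arXiv:2405.06244 (2024).

[4] B. Awerbuch, Y. Azar, Y. Bartal. On-line generalized Steiner problem. *Theoret. Comput. Sci.* 324 (2004).

[5] E. Balas, C. S. Yu. On graphs with polynomially solvable maximum-weight clique problem. *Networks* 19 (1989).

[6] J. Beisegel, F. Ratajczak, R. Scheffler. Computing Hamiltonian paths with partial order restrictions. arXiv:2404.16662 (2024).

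[7] T. Bosman, N. Olver. Improved approximation algorithms for inventory management problems. *Proc. IPCO* (2020).

[8] N. Bousquet, W. Lochet, S. Thomassé. A proof of the Erdős–Sands–Sauer–Woodrow conjecture. *J. Combin. Theory Ser. B* 137 (2019).

[9] M. Charikar, R. Motwani, P. Raghavan, C. Silverstein. Constrained TSP and low-power computing. *Proc. WADS* (1997).

[10] M. Chlebík, J. Chlebíková. Complexity of approximating bounded variants of optimization problems. *Theoret. Comput. Sci.* 354 (2006).

[11] V. Chvátal, L. Lovász. Every directed graph has a semi-kernel. *Hypergraph Seminar*, Lecture Notes in Math. 411 (1974).

[12] C. J. Colbourn, W. R. Pulleyblank. Minimizing setups in ordered sets of fixed width. *Order* 1 (1985).

[13] R. Diestel. *Graph Theory*, 5th edition. Springer (2017).

[14] I. Dinur, S. Safra. On the hardness of approximating label-cover. *Inform. Process. Lett.* 89 (2004).

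[15] M. Dror, H. Stern, P. Trudeau. Postman tour on a graph with precedence relation on arcs. *Networks* 17 (1987).

[16] P. C. Fishburn. Intransitive indifference with unequal indifference intervals. *J. Math. Psych.* 7 (1970).

[17] M. H. Goldwasser, R. Motwani. Intractability of assembly sequencing: unit disks in the plane. *Proc. WADS* (1997).

[18] T. Jiang, M. Li. On the approximation of shortest common supersequences and longest common subsequences. *SIAM J. Comput.* 24 (1995).

[19] L. Kou, G. Markowsky, L. Berman. A fast algorithm for Steiner trees. *Acta Inform.* 15 (1981).

[20] H. Li, J. Li, W. Li, R. Xie, X. Yang. Approximating the Rural Postman Problem below 3/2. arXiv:2608.27607 (2026).

[21] G. Viglietta. Gaming is a hard job, but someone has to do it! *Theory Comput. Syst.* 54 (2014).
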